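\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\title{Cost-Optimal Caching for D2D Networks with User Mobility: A Short Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost-optimal caching problem (COCP) asks how to place encoded file segments at mobile users so that the expected cost of device-to-device (D2D) and network downloads is minimum. Deng, Ahani, Fan, and Yuan showed that COCP is NP-hard by a reduction from 3-satisfiability, with two files and two types of users. This paper gives a short proof by a reduction from dominating set. The users are the vertices of the input graph, there is one file, and correctness follows from two one-line estimates. The proof gives strong NP-hardness with unit caches and positive contact rates. When prices and rates are part of the input, it also excludes polynomial-time approximation within any constant factor, unless $\mathcal{P}=\mathcal{NP}$. A separate short argument, which allows zero cache sizes and zero rates, shows that finding an optimal placement remains NP-hard for any fixed nonnegative prices that make D2D cheaper than the network.
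\end{abstract}

\section{Introduction}

\subsection{Motivations}
Mobile users who cache file segments can pass them on when they meet, and thereby avoid expensive downloads from the network. Deng, Ahani, Fan, and Yuan \cite{Deng} formulated the resulting placement task as the cost-optimal caching problem (COCP). Their Theorem~1 states that COCP is $\mathcal{NP}$-hard, which is their reason for turning to bounds and heuristics. Its proof encodes truth assignments as placements and compares several closed-form expected costs. This raises two questions:
\begin{itemize}
\item Can the hardness be seen without gadgets and without computing the expected cost?
\item How little of the model is needed to make the problem hard?
\end{itemize}
We answer both by using the limit on the number of encoded segments. For a single file and unit caches, this limit says that at most $k$ users may hold the file. Choosing them so that everyone else is likely to meet a holder is the dominating set problem.

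\subsection{Existing Studies}
The relevant work falls into two groups.

The first group obtains hardness from two files that compete for cache space. The proof in \cite{Deng} starts from 3-satisfiability (3-SAT). It creates a pair of users for each variable and a user for each clause, and reads the truth value from which member of a pair stores which file. Placements in which both members store the same file need a separate cost comparison. The later study \cite{DengYou} appeals to a similar reduction for a delay objective. Shanmugam \emph{et al.} \cite{Femto} and Wang \emph{et al.} \cite{Wang} reduce from 2-disjoint set covers, again with two files, for static helpers and for mobile users, respectively. The model of \cite{Wang} has neither a D2D price nor a limit on the number of segments, and its single-file case is solved by filling every cache. Poularakis and Tassiulas \cite{Poularakis} establish intractability for caching at base stations with mobile users.

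The second group relates placement to covering. Reducing dominating set to a location problem is classical; see Kariv and Hakimi \cite{Kariv}. Gharaibeh \emph{et al.} \cite{Gharaibeh} reduce set cover to caching a single content at base stations with storage costs. Whitbeck \emph{et al.} \cite{Whitbeck} push content to a dominating set as a benchmark for opportunistic offloading. The link between domination and content placement is therefore not new. What we add is the observation that COCP contains dominating set directly, despite its random contacts and its charge for D2D transfers. For COCP itself, we know of no earlier proof other than the 3-SAT reduction of \cite{Deng}.

\subsection{Our Contributions}
First, we reprove Theorem~1 of \cite{Deng}, citing only the $\mathcal{NP}$-completeness of dominating set. The reduction needs no second file and no auxiliary users. Its feasible placements are exactly the candidate dominating sets, so there are no inconsistent placements to exclude. The conclusion is also stronger: COCP is strongly $\mathcal{NP}$-hard with one file, unit caches, and positive rates.

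Second, we record two extensions, neither of which is needed for the main proof. When prices and rates are part of the input, changing one number in the reduction gives hardness of approximation. When zero cache sizes and zero rates are allowed, finding an optimum is hard for any fixed nonnegative prices with D2D cheaper than the network.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:hard} contains the main proof. The extensions follow in Section~\ref{sec:ext} and the conclusions in Section~\ref{sec:concl}.

\section{System Model}\label{sec:model}
The model and notation are those of \cite{Deng}.

\subsection{System Scenario}
The users form the set $\mathcal{U}=\{1,\dots,U\}$, and user $i$ can store $C_i$ segments. During a period of length $T_\text{D}$, users $i$ and $j$ meet $M_{ij}=M_{ji}$ times. This number is Poisson with mean $\lambda_{ij}T_\text{D}$, independently for different pairs.

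\subsection{Caching Placement}
The files form the set $\mathcal{F}=\{1,\dots,F\}$. File $f$ has $S^f_\text{max}$ encoded segments, any $S^f_\text{rec}$ of which suffice to recover it. User $i$ requests file $f$ with probability $P_{fi}$. A placement $\bm{x}=(x_{fi})$ specifies how many segments of each file $f$ are stored by each user $i$.

\subsection{Cost Model}
One contact delivers at most $B$ segments. At the end of the period, user $i$ therefore has
\[
S_{fi}=x_{fi}+\sum_{j\neq i}\min(BM_{ij},x_{fj})
\]
segments of a requested file $f$. Each segment received from another user costs $\delta_\text{D}$, and each segment still missing is bought from the network at price $\delta_\text{N}$. Averaging over the users gives
\begin{equation}\label{eq:cost}
\Delta(\bm{x})=\frac1U\sum_{i\in\mathcal{U}}\sum_{f\in\mathcal{F}}P_{fi}\,
\text{E}\Big[(S_{fi}-x_{fi})\,\delta_\text{D}+\max(S^f_\text{rec}-S_{fi},0)\,\delta_\text{N}\Big].
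\end{equation}

\section{Problem Formulation and Complexity Analysis}\label{sec:hard}

\subsection{Problem Formulation}
COCP is the problem
\begin{subequations}
\begin{align}
\min_{\bm{x}}\quad & \Delta(\bm{x})\\
\text{s.t.}\quad & \sum_{f\in\mathcal{F}}x_{fi}\le C_i,\quad i\in\mathcal{U},\\
& \sum_{i\in\mathcal{U}}x_{fi}\le S^f_\text{max},\quad f\in\mathcal{F},\\
& x_{fi}\in\{0,1,2,\dots\},\quad i\in\mathcal{U},\ f\in\mathcal{F}.
\end{align}
\end{subequations}
Its recognition version asks whether some feasible placement has cost at most a given threshold. When there is only one file, every user requests it with probability one, and we drop the index $f$.

\subsection{Complexity Analysis}
A set $X$ of vertices of a graph is \emph{dominating} if every vertex outside $X$ has a neighbor in $X$. Given a graph $G$ with $n$ vertices and an integer $1\le k\le n$, it is $\mathcal{NP}$-complete to decide whether $G$ has a dominating set of size at most $k$ \cite[Problem GT2]{GJ}.

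\medskip
\noindent\textbf{Theorem 1.} COCP and its recognition version are strongly $\mathcal{NP}$-hard, even with one file, $S_\text{rec}=1$, unit caches, and positive contact rates.

\medskip
\emph{Proof:} Given $G$ and $k$, let $N=n^2+n$. Take the vertices of $G$ as the users, take one file, and set
\[
C_i=S_\text{rec}=B=T_\text{D}=\delta_\text{D}=1,\qquad S_\text{max}=k,\qquad \delta_\text{N}=N.
\]
Let $\lambda_{ij}=N$ if $i$ and $j$ are adjacent, and $\lambda_{ij}=1/N$ otherwise.

A feasible placement is just a set $X$ of at most $k$ users, each holding one segment. User $i$ pays between $0$ and $n-1$ for D2D transfers. It pays a further $N$ exactly when $i\notin X$ and it meets nobody in $X$.

If $X$ is dominating, each user makes this further payment with probability at most $e^{-N}$. Hence
\begin{equation}\label{eq:yes}
\Delta(X)\le n-1+Ne^{-N}<n.
\end{equation}

If $X$ is not dominating, some user outside $X$ has no neighbor in $X$. This user makes the payment with probability $e^{-|X|/N}\ge e^{-n/N}>1-n/N$. Its contribution to the average alone gives
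\begin{equation}\label{eq:no}
\Delta(X)>\frac{N-n}{n}=n.
\end{equation}

So a feasible placement of cost at most $n$ exists if and only if $G$ has a dominating set of size at most $k$. The instance is built in polynomial time, and all its numerators and denominators are at most $n^2+n$, so the hardness is strong. \hfill$\Box$

\medskip
\emph{Remark 1:} Adding files with request probability zero changes nothing in the proof. Thus hardness holds for every fixed $F\ge1$, including the value $F=2$ used in \cite{Deng}.

\emph{Remark 2:} Theorem~1 of \cite{Deng} asserts $\mathcal{NP}$-hardness. The last line of its proof also calls the recognition version $\mathcal{NP}$-complete, without arguing membership in $\mathcal{NP}$. For the instances above, membership is immediate, since testing $\Delta(X)\le n$ is testing domination. For arbitrary instances it depends on how the data and the exponentials in \eqref{eq:cost} are represented, and we make no claim about it.

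\section{Extensions of the Hardness Result}\label{sec:ext}

\subsection{Hardness of Approximation}
Raising a penalty to widen a gap is a standard device, used for example by Sahni and Gonzalez \cite{Sahni}. It applies here because \eqref{eq:yes} holds for every $N>0$.

\medskip
\noindent\textbf{Corollary 1.} Fix a positive integer $c$, and let the prices and rates be part of the input, written in binary. Unless $\mathcal{P}=\mathcal{NP}$, no polynomial-time algorithm always finds a feasible placement whose cost is at most $2^{U^c}$ times the optimum. This holds under the restrictions of Theorem~1.

\medskip
\emph{Proof:} Let $\rho=2^{n^c}$, and repeat the construction with $N=\rho n^2+n$, which has polynomially many bits. Dominating sets still cost less than $n$, while by the argument for \eqref{eq:no} all other sets cost more than $(N-n)/n=\rho n$. If $G$ has a dominating set of size at most $k$, the algorithm must therefore return one. Checking its output decides the dominating set instance. \hfill$\Box$

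\subsection{Hardness for Fixed Prices and Rates}
In Theorem~1, as in the reduction of \cite{Deng}, the network price grows with the instance. This can be avoided by reducing from a packing problem. Given $3k$ elements and a family of three-element subsets, called triples, it is $\mathcal{NP}$-complete to decide whether the family has $k$ pairwise disjoint members \cite[Problem SP2]{GJ}. The proof below uses the equality case of $\max(1-s,0)\ge1-s$, an inequality that also underlies the lower-bounding function of \cite{Deng}.

\medskip
\noindent\textbf{Theorem 2.} Fix an integer $B\ge1$ and rationals $T_\text{D}>0$, $\lambda>0$, and $\delta_\text{N}>\delta_\text{D}\ge0$. Finding an optimal placement is $\mathcal{NP}$-hard, even with one file, $S_\text{rec}=1$, $C_i\in\{0,1\}$, and $\lambda_{ij}\in\{0,\lambda\}$.

\medskip
\emph{Proof:} Create a user with cache size one for each triple, and a user with cache size zero for each element. A triple meets each of its three elements at rate $\lambda$, and all other rates are zero. With $S_\text{max}=k$, a feasible placement is a set $X$ of at most $k$ triples.

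Let $p=1-e^{-\lambda T_\text{D}}>0$. Each cached segment reaches $3p$ other users on average, so $\sum_i\text{E}[S_i-x_i]=3p|X|$. Substituting $\max(1-s,0)=1-s+\max(s-1,0)$ into \eqref{eq:cost} yields
\[
U\Delta(X)=U\delta_\text{N}-a|X|+\delta_\text{N}\sum_{i\in\mathcal{U}}\text{E}[\max(S_i-1,0)],
\]
where $a=\delta_\text{N}+3p(\delta_\text{N}-\delta_\text{D})>0$. The last sum is zero if the triples in $X$ are pairwise disjoint, since then no user can obtain two segments. Otherwise it is positive, since an element of two chosen triples meets both with probability $p^2$.

Hence $U\Delta(X)\ge U\delta_\text{N}-ak$, with equality exactly when $X$ consists of $k$ pairwise disjoint triples. Inspecting any optimal placement thus decides whether such triples exist. \hfill$\Box$

\medskip
In particular, Theorem~2 covers the values $\delta_\text{D}=1$, $\delta_\text{N}=30$, and $T_\text{D}=600$\,s used in the simulations of \cite{Deng}.

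\section{Conclusions}\label{sec:concl}
The $\mathcal{NP}$-hardness of COCP follows from reading a graph as a table of contact rates and the size of a dominating set as the number of encoded segments. Competition between files, unequal demands, and recovery from several segments play no part in the argument. Deciding which users should hold a single file is already hard.

\end{document}
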